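# When a Partial Order on Information Forces One on Uncertainty

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that confining a random variable to a smaller interval never raises its entropy. We ask whether the same must then hold for its variance. For densities that are positive and continuous on an interval, we settle the question for every Rényi order $0<\alpha\le\infty$. For $\alpha=\infty$ the answer is yes, and the conditional distributions are even ordered in the dilation order. For every finite order, including Shannon's, the answer is no, and the variance can rise by an arbitrarily large factor. Among unimodal densities the answer is yes exactly when $\alpha\ge2$. For unimodal integer-valued variables, order 2 suffices and no smaller order does. In the opposite direction, for densities as above, monotonicity in the dilation order forces monotone entropy exactly when $\alpha\le1$.

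*Keywords and phrases:* Conditional variance, Density quantile function, Dilation order, Gini's mean difference, Mean residual life, Min-entropy, Rényi entropy, Unimodality.

## 1 Introduction

Variance and entropy both describe how little is known about a random variable $X$, and both can be put to the same test. If we are told that $X$ lies in an interval, a smaller interval should leave less to be known. Chen (2013) calls a function of intervals with this property *partially monotonic* and characterizes it for the conditional variance. For log-concave densities he also establishes it for the Shannon entropy of $X_1-X_2$ and for the moments of $|X_1-X_2|$, where $X_1,X_2$ are independent draws from the conditional distribution.

Later work derives the monotonicity of various entropies from log-concavity assumptions. Shangari and Chen (2012) treat the Shannon and Rényi entropies of $X$; see also Xia (2019). Gupta and Chaudhary (2023) treat extropy, which is equivalent to the Rényi entropy of order 2. Fradelizi, Gavalakis, and Rapaport (2026) show that truncating a log-concave density never raises a Rényi entropy, and they identify the cases of equality. In reliability theory, Ebrahimi (1996) studies monotone residual entropy, and Ebrahimi and Kirmani (1996) derive it from a decreasing mean residual life.

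In all these results, monotone entropy is the conclusion. We take it as the hypothesis and ask whether it forces monotone variance. We have not found this question in the literature.

A small example shows that Shannon entropy is not enough. Let the density be $e^{-x}$ on $(0,T)$ and $e^{-T-1}$ on $(T,T+e)$. The entropy of $X$ given $X>t$ equals 1 for all $t\le T$. Yet for large $T$ the variance of $X$ is close to 1, while its variance given $X>T-1.4$ is about 1.18. The jump in this density plays no role, as we will see.

The full answer depends on the order $\alpha$ of the entropy and on the shape of the density, which we assume positive and continuous on an interval. Section 2 gives the criteria we need. Section 3 shows that for unimodal densities the threshold is $\alpha=2$, and it treats integer-valued variables. Section 4 shows that the threshold moves to $\alpha=\infty$ once a second mode is allowed. With many modes, no finite order controls the variance even up to a constant factor. These results hold equally for Gini's mean difference and all higher moments of $|X_1-X_2|$. Section 5 considers the reverse implication, and Section 6 contains a discussion.

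## 2 Criteria for partial monotonicity

Except in Section 3.1, $X$ has a density $f$ that is positive and continuous on an open interval and zero elsewhere. Intervals $A,B$ are nondegenerate compact subintervals of that interval. Let $X_A$ have the distribution of $X$ given $X\in A$, with density $f_A$. Its Rényi entropy is
$$
h_\alpha(A)=\frac1{1-\alpha}\log\int f_A^\alpha .
$$
Here $h_1$ is the Shannon entropy and $h_\infty(A)=-\log\max f_A$ is the min-entropy. For $p\ge1$, put
$$
V_p(A)=E|X_1-X_2|^p,
$$
where $X_1,X_2$ are independent copies of $X_A$. Thus $V_1$ is Gini's mean difference and $V_2$ is twice the variance.

A function $H$ of intervals is partially monotonic if $H(A)\le H(B)$ whenever $A\subset B$. We say that $X$ is *partially monotonic in the dilation order* if $E\varphi(X_A-EX_A)$ is partially monotonic for every convex $\varphi$. The convex order is preserved by negation and by independent sums, so this property makes every $V_p$ partially monotonic.

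We work with the density quantile function $I=f\circ F^{-1}$, where $F$ is the distribution function. More generally, any positive continuous $I$ on a bounded interval defines a variable $X=Q(U)$, with $U$ uniform on that interval and $Q'=1/I$. Rescaling $I$ or its argument changes $X$ only by an affine map. If $J=[u,v]$ and $A=Q(J)=[a,b]$, then $f_A\circ Q=I/|J|$. Some of our examples use intervals that reach the boundary of the support. Their strict inequalities persist when these intervals are shrunk slightly.

Define
$$
L(J)=f_A(a)\,E(X_A-a)=\frac{I(u)}{(v-u)^2}\int_u^v\frac{v-z}{I(z)}\,dz,
$$
and let $R(J)=f_A(b)E(b-X_A)$ be its mirror image. The first lemma is the two-sided form of a known characterization of decreasing mean residual life (Belzunce, Candel, and Ruiz, 1996).

**Lemma 1.** *$X$ is partially monotonic in the dilation order if and only if $L(J)\le1$ and $R(J)\le1$ for all $J$.*

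*Proof.* Fix $b$. Let $m(x)=E(X-x\mid x\le X\le b)$, $\mu=a+m(a)$, and $S(x)=P(X_A>x)$. Then $\partial\mu/\partial a=L(J)$, so $m'(a)=L(J)-1$. For smooth convex $\varphi$, differentiation and integration by parts give
$$
\begin{aligned}
\frac{\partial}{\partial a}E\varphi(X_A-\mu)
&=f_A(a)\int_a^b\varphi'(x-\mu)\{S(x)-m(a)f_A(x)\}\,dx\\
&=f_A(a)\int_a^b\varphi''(x-\mu)S(x)\{m(x)-m(a)\}\,dx .
\end{aligned}
$$
This is nonpositive for all $a$ and $\varphi$ exactly when $m$ is nonincreasing. The other endpoint is symmetric, and general convex functions follow by approximation. ∎

We turn to entropy. Let
$$
N_\alpha(J)=\Big(\frac1{|J|}\int_J I^{\alpha-1}\Big)^{1/(\alpha-1)},
$$
read as the geometric mean for $\alpha=1$ and the maximum for $\alpha=\infty$. Then $h_\alpha(A)=\log\{|J|/N_\alpha(J)\}$. For finite $\alpha$ put
$$
\ell_\alpha(y)=\frac{y^{\alpha-1}-1}{\alpha-1},\qquad \kappa_\alpha=\alpha^{1/(\alpha-1)},
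$$
with $\ell_1=\log$ and $\kappa_1=e$. The function $\ell_\alpha$ is increasing, and $\ell_\alpha(\kappa_\alpha)=1$. The constant $\kappa_\alpha$ exceeds 1 and is strictly decreasing in $\alpha$, with $\kappa_2=2$.

If $J$ is lengthened at its endpoint $c$, then
$$
\frac{d\log N_\alpha(J)}{d|J|}=\frac1{|J|}\,\ell_\alpha\Big(\frac{I(c)}{N_\alpha(J)}\Big). \tag{1}
$$
Hence $h_\alpha$ is partially monotonic exactly when $I(c)\le\kappa_\alpha N_\alpha(J)$ at both endpoints of every $J$. Splitting $J$ extends this inequality to interior points $c$, because $N_\alpha(J)$ is at least the smaller of its values on the two parts. This proves the following criterion.

**Theorem 1.** *For $0<\alpha<\infty$, the entropy $h_\alpha$ is partially monotonic if and only if*
$$
\max_J I\le\kappa_\alpha N_\alpha(J)\quad\text{for all }J. \tag{2}
$$

Condition (2) says that $h_\alpha(A)-h_\infty(A)\le\log\kappa_\alpha$. For log-concave densities and $\alpha\ge1$ this is an inequality of Bobkov and Madiman (2011), and Fradelizi et al. (2026) use the case $\alpha=1$ as a sufficient condition.

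Condition (2) is also familiar in harmonic analysis. It is an $A_1$ condition on $I^{\alpha-1}$ for $\alpha<1$, a bounded lower oscillation condition on $-\log I$ for $\alpha=1$, and a reverse Hölder condition for $\alpha>1$. The next lemma is a self-improvement result of a kind known in that setting (Bojarski, Sbordone, and Wik, 1992; Passarelli di Napoli, 1996).

**Lemma 2.** *If $0<\beta<\alpha<\infty$ and $h_\alpha$ is partially monotonic, then so is $h_\beta$.*

*Proof.* Fix $J$ and put $M=\max_JI$. Let $G(z)$ be the proportion of $J$ on which $I<Me^{-z}$, and let
$$
T_\gamma=\int_0^\infty e^{(1-\gamma)z}G(z)\,dz=-\ell_\gamma\{N_\gamma(J)/M\}.
$$
Condition (2) of order $\gamma$ on $J$ reads $T_\gamma\le1/\gamma$.

For $\tau\ge0$, the maximum of $I$ on the closure of each component of $J\cap\{I<Me^{-\tau}\}$ is $Me^{-\tau}$. Applying (2) to these components and adding gives
$$
\int_\tau^\infty e^{(1-\alpha)(z-\tau)}G(z)\,dz\le G(\tau)/\alpha .
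$$
Multiply by $e^{(1-\beta)\tau}$ and integrate over $\tau\ge0$. All integrals are finite, and we obtain $(T_\beta-T_\alpha)/(\alpha-\beta)\le T_\beta/\alpha$. Thus $\beta T_\beta\le\alpha T_\alpha\le1$. ∎

Our main counterexamples are made by placing a long exponential piece in front of a suitable distribution.

**Lemma 3.** *Let $0<\alpha<\infty$. Let $I_0$ be positive and continuous on $[0,1]$, satisfy (2), and have $I_0(0)=\max I_0=1$. Let $Y=\int_0^U dz/I_0(z)$ with $U$ uniform on $[0,1]$. For $T>0$, extend $I_0$ to a function $I$ on $[1-e^T,1]$ by setting $I(u)=1-u$ for $u\le0$. Then $I$ satisfies (2). For $p\ge1$, the value $v_p(T)$ of $V_p$ on the whole support satisfies*
$$
v_p(T)=\Gamma(p+1)+2p\,e^{-T}T^{p-1}\{EY-1+o(1)\}\qquad(T\to\infty). \tag{3}
$$
*If $EY>1$, then $V_p$ is not partially monotonic for large $T$.*

*Proof.* We need to check (2) only for $J=[u,v]$ with $u<0$, where $\max_JI=1-u$. Replace $I$ on $[0,1]$ by the constant $1/\kappa_\alpha$. This does not increase $N_\alpha(J)$, because $N_\alpha([0,v])\ge1/\kappa_\alpha$ when $v>0$. The new function is nonincreasing, so its power mean over $[u,v]$ is at least that over $[u,1]$. The function $1-z$ also has power mean $1/\kappa_\alpha$ over $[0,1]$. The power mean over $[u,1]$ therefore equals that of $1-z$, which is $(1-u)/\kappa_\alpha$. This proves (2).

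Let $\xi,\xi'$ be standard exponential variables, independent of each other and of $Y$. The law of $X$ is
$$
\mathcal L(\xi)+e^{-T}\{\mathcal L(T+Y)-\mathcal L(T+\xi)\}.
$$
Since $|\xi-\xi'|$ is standard exponential,
$$
v_p(T)=\Gamma(p+1)+2e^{-T}E\{|T+Y-\xi'|^p-|T+\xi-\xi'|^p\}+O(e^{-2T}).
$$
The mean value theorem and dominated convergence give (3).

If $EY>1$, choose $T_0$ with $v_p(T_0)>\Gamma(p+1)$. For large $T$ we have $v_p(T)<v_p(T_0)$. But $v_p(T_0)$ is the value of $V_p$ given $X\ge T-T_0$. ∎

## 3 Unimodal distributions

We call $f$ unimodal if it is first nondecreasing and then nonincreasing. Either part may be absent.

**Theorem 2.** *Let $0<\alpha<\infty$.*

*(a) If $f$ is unimodal and $h_\alpha$ is partially monotonic, then*
$$
\max\{L(J),R(J)\}\le\max(1,\kappa_\alpha/2)\quad\text{for all }J,
$$
*and this constant is best possible. In particular, if $\alpha\ge2$, then $X$ is partially monotonic in the dilation order, and every $V_p$ is partially monotonic.*

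*(b) If $\alpha<2$ and $p\ge1$, there is a nonincreasing density for which $h_\alpha$ is partially monotonic but $V_p$ is not.*

*Proof.* Write $\kappa=\kappa_\alpha$ and $c=\max(1,\kappa/2)$. Fix $v$, and put
$$
s=v-u,\qquad N=N_\alpha([u,v]),\qquad y=I(u)/N,\qquad H(u)=\int_u^v\frac{v-z}{I(z)}\,dz .
$$
Suppose first that $I$ is nonincreasing on $[u,v]$. Then $1\le y\le\kappa$, by Theorem 1. By (1),
$$
\frac{d}{ds}\frac{s^2}{N}=\frac sN\{2-\ell_\alpha(y)\}=\psi(y)\frac{dH}{ds},
\qquad\text{where }\psi(y)=y\{2-\ell_\alpha(y)\}.
$$
The function $\psi$ is concave, since $\psi''(y)=-\alpha y^{\alpha-2}$. Also $\psi(1)=2$ and $\psi(\kappa)=\kappa$. Hence $\psi\ge\min(2,\kappa)$ on $[1,\kappa]$. Integrating from $s=0$ gives
$$
E(X_A-a)=\frac{H(u)}s\le\frac{e^{h_\alpha(A)}}{\min(2,\kappa)}. \tag{4}
$$
It follows that $L(J)\le y/\min(2,\kappa)\le c$.

For general $J$, let $I$ be nondecreasing on $[u,u_0]$ and nonincreasing on $[u_0,v]$. Then
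$$
H(u)\le\frac{(v-u)^2-(v-u_0)^2}{2I(u)}+\frac{c\,(v-u_0)^2}{I(u_0)}\le\frac{c\,(v-u)^2}{I(u)} .
$$
So $L(J)\le c$, and $R(J)\le c$ by reflection. For $\alpha\ge2$ we have $c=1$, and Lemma 1 applies. The exponential distribution shows that the constant 1 cannot be lowered.

For $\alpha<2$, take $I_0(u)=\max(1/\kappa,\,1-nu)$ on $[0,1]$. It satisfies (2) because $\max I_0\le\kappa\min I_0$. As $n\to\infty$,
$$
EY=L([0,1])\to\kappa/2>1 .
$$
This proves sharpness in (a), and Lemma 3 gives (b). ∎

For unimodal densities, the failure of Shannon entropy is at least bounded. If $h_1$ is partially monotonic, then
$$
\operatorname{var}(X_A)\le\pi e\,\operatorname{var}(X_B)\qquad(A\subset B). \tag{5}
$$
To see this, let $x_0$ be a mode of $f$ on $A=[a,b]$. By (4), $m(x)\le e^{h_1(B)}/2$ for $x_0\le x<b$. With $S$ the survival function given $x_0\le X\le b$,
$$
E\{(X-x_0)^2\mid x_0\le X\le b\}=2\int_{x_0}^bS(x)m(x)\,dx\le e^{2h_1(B)}/2 .
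$$
The same bound holds to the left of $x_0$. Now use the Gaussian bound $e^{2h_1(B)}\le2\pi e\operatorname{var}(X_B)$.

### 3.1 Integer-valued variables

Let $X$ have a probability function that is positive on an interval of integers. Partial monotonicity now refers to finite subintervals of this interval and to the discrete Rényi entropy $H_\alpha$.

**Theorem 3.** *If the probability function is unimodal and $H_2$ is partially monotonic, then the variance is partially monotonic. For every $0<\alpha<2$, this fails with $H_\alpha$ in place of $H_2$.*

*Proof.* Fix $b$. Given $a\le X\le b$, let $\varepsilon_a$ be the probability of $a$, $m_a$ the mean of $X-a$, $\sigma_a^2$ the variance, and $C_a=e^{-H_2}$. For $a<b$, write $\varepsilon=\varepsilon_a$, and write $m,\sigma^2,C$ for the values at $a+1$. Then
$$
m_a=(1-\varepsilon)(m+1),\qquad 
\sigma_a^2=(1-\varepsilon)\sigma^2+\varepsilon m_a(m+1),\qquad 
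C_a=\varepsilon^2+(1-\varepsilon)^2C .
$$
The inequalities $m_a\ge m$, $\varepsilon(m+1)\le1$, and $\varepsilon_a(m_a+1)\le1$ are equivalent. We prove them by downward induction on $a$. The last one holds at $a=b$.

While the probabilities are nonincreasing on $[a,b]$, we also carry the inequality $2m_a+1\le1/C_a$, which holds at $a=b$. Put $z=\varepsilon/(1-\varepsilon)$. Monotone probabilities give $z\ge C$, and $C_a\le C$ gives $(1-C)z\le2C$. The induction hypothesis is $m+1\le(1+C)/(2C)$, so
$$
\varepsilon(m+1)\le\frac{z(1+C)}{2C(1+z)}\le1,\qquad 2m_a\le\frac{1+C}{C(1+z)} .
$$
The last fraction is at most $1/C_a-1=(1+2z-C)/(z^2+C)$. Indeed, after clearing denominators this reads
$$
(z-C)\{(1-C)z-2C\}\le0 .
$$
To the left of the mode we have $\varepsilon_a\le\varepsilon_{a+1}$, and so $\varepsilon_a(m+1)\le\varepsilon_{a+1}(m_{a+1}+1)\le1$. Thus $m_a\ge m$ throughout.

A second induction gives $\sigma_a^2\le m_a(2m+1-m_a)\le m_a(m_a+1)$. Consequently
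$$
\sigma_a^2-\sigma^2=\varepsilon\{m_a(m+1)-\sigma^2\}\ge0 .
$$
The right endpoint is symmetric.

Now let $\alpha<2$. The geometric law $(1-r)r^k$, $k\ge0$, has $H_\alpha>H_2=\log2$ at $r=1/3$. So it has $H_\alpha=\log2$ for some $r<1/3$, and its mean is then below $1/2$. Keep its probabilities for $k<T$, and put mass $r^T/2$ at each of $T$ and $T+1$.

These probabilities are nonincreasing, so extending an interval to the right lowers its distribution in the majorization order. The same is true of extension to the left when $b\le T$, because successive ratios are then nonincreasing. Both operations therefore increase $H_\alpha$. For $b=T+1$, the entropy is $\log2$ for all $a\le T$. Hence $H_\alpha$ is partially monotonic.

The variance differs from the geometric variance by $r^T\{2T(\tfrac12-\tfrac r{1-r})+O(1)\}$. This is positive for large $T$ and tends to zero. As in Lemma 3, the variance is not partially monotonic for large $T$. ∎

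## 4 Distributions with several modes

### 4.1 Min-entropy

Partial monotonicity of $h_\infty$ limits how fast $I$ can descend into a valley. A valley has two sides, and this factor of two is exactly what Lemma 1 requires.

**Lemma 4.** *Suppose $h_\infty$ is partially monotonic. Let $\rho\ge0$ be continuous on $J$, and put $W(t)=\int_{J\cap\{I<t\}}\rho$. For $0<t\le\max_JI$,*
$$
\liminf_{\delta\downarrow0}\frac{W(t)-W(t-\delta)}\delta\ge\frac1t\sum_K|K|\sum_c\rho(c).
$$
*Here $K$ runs over the components of $J\cap\{I<t\}$, and $c$ over the endpoints of $K$ at which $I(c)=t$.*

*Proof.* Let $c$ be such an endpoint, say the left one. Fix $v$ in the interior of $K$, and put $M(u)=\max_{[u,v]}I$ for $c\le u<v$. By hypothesis $M(u)/(v-u)$ is nondecreasing. Hence
$$
0\le M(u)-M(u')\le t\,\frac{u'-u}{v-u}\qquad(c\le u<u'<v).
$$
So $M$ is locally Lipschitz, with $-M'(u)\le t/(v-u)$ almost everywhere. By continuity of $I$, it is locally constant wherever $M>I$.

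We have $M(c)=t$ and $M<t$ on $(c,v)$. For small $\delta$ there is thus a first point $c_\delta$ with $M(c_\delta)=t-\delta$, and $c_\delta\to c$ as $\delta\to0$. Integrating $-M'$ gives
$$
\delta\le\frac t{v-c_\delta}\,\big|\{u\in(c,c_\delta]:I(u)=M(u)\}\big| .
$$
On this set $t-\delta\le I<t$. It therefore contributes at least $\delta\{\rho(c)(v-c)/t+o(1)\}$ to $W(t)-W(t-\delta)$.

For finitely many pairs $(K,c)$, these sets are disjoint when $\delta$ is small. Add their contributions, let each $v$ tend to the far end of its component, and take the supremum over finite collections of pairs. ∎

Suppose the right side in Lemma 4 is at least $kW(t)/t$ for all $t\le t_0$. Then $(\log W)'\ge k/t$ almost everywhere on $\{t\le t_0: W(t)>0\}$. The increment of a nondecreasing function is at least the integral of its derivative, so
$$
W(t)\le(t/t_0)^k\,W(t_0)\qquad(t\le t_0). \tag{6}
$$

**Theorem 4.** *If $h_\infty$ is partially monotonic, then $X$ is partially monotonic in the dilation order. In particular, every $V_p$ is partially monotonic. Moreover, $h_\beta$ is partially monotonic for every $\beta>0$.*

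*Proof.* Normalize so that $J=[0,1]$ and $I(0)=1$, and take $\rho(u)=1-u$. Let $t\le1$, and let a component $K$ have endpoints $c<d$. Then $I(c)=t$. Also, either $I(d)=t$, or $d=1$ and $\rho(d)=0$. So $K$ contributes
$$
|K|\{\rho(c)+\rho(d)\}=2\int_K\rho
$$
to the sum in Lemma 4. Since $W\le1/2$ everywhere, (6) with $k=2$ gives $W(t)\le t^2/2$ for $t\le1$. Therefore
$$
L(J)=\int_0^1\frac{\rho}{I}=\int_0^\infty\frac{W(t)}{t^2}\,dt\le\int_0^1\frac{dt}2+\int_1^\infty\frac{dt}{2t^2}=1 .
$$
Reflection gives $R(J)\le1$, and Lemma 1 applies.

For the last assertion take $\rho=1$ and $t_0=\max_JI$. Every component has at least one endpoint with $I=t$, so (6) holds with $k=1$. In the notation of Lemma 2 this says $G(z)\le e^{-z}$, whence $T_\beta\le1/\beta$. ∎

This theorem reaches beyond the log-concavity conditions of Section 1. For $I(u)=\max(\varepsilon,|1-2u|^{1/2})$ with $0<\varepsilon<1$, differentiation shows that $h_\infty$ is partially monotonic, although neither $F$ nor $1-F$ is log-concave.

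### 4.2 Finite orders

Part (b) below is proved by repeatedly inserting many small copies of a function, so that its averages become nearly constant. Stolyarov and Zatitskiy (2021) use this homogenization idea for BMO and $A_p$ classes.

**Theorem 5.** *Let $0<\alpha<\infty$ and $p\ge1$.*

*(a) There is a density, first nonincreasing and then nondecreasing, for which $h_\alpha$ is partially monotonic but $V_p$ is not.*

*(b) For every $K>0$ there is a density on a bounded interval for which $h_\alpha$ is partially monotonic, while $V_p(A)>K\,V_p(B)$ for some $A\subset B$.*

*Proof.* By Lemma 2 we may assume $\alpha>1$. In terms of $w=I^{\alpha-1}$, condition (2) reads
$$
\max_Jw\le\frac\alpha{|J|}\int_Jw. \tag{7}
$$

(a) Let $w(z)=|z|^{n-1}$ on $[-1,1]$, with real $n>1$. By symmetry and monotonicity, it suffices to test (7) on intervals $[-sr,r]$ with $0\le s\le1$. The condition becomes
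$$
\alpha(1+s^n)-n(1+s)\ge0\qquad(0\le s\le1).
$$
At $n=(\alpha+1)/2$ the left side equals $(s^n-ns+n-1)+2(n-1)s^n$, which is strictly positive on $[0,1]$. The condition therefore holds for some slightly larger $n$, and then $\beta=(n-1)/(\alpha-1)\in(1/2,1)$.

Taking the maximum with a constant preserves (7). Hence $I_0(u)=\max(\varepsilon,|1-2u|^\beta)$ satisfies the hypotheses of Lemma 3. As $\varepsilon\to0$,
$$
EY\to\int_0^1\frac{1-u}{|1-2u|^\beta}\,du=\frac1{2(1-\beta)}>1,
$$
and Lemma 3 gives the example.

(b) For small $t>0$ put
$$
\theta=1-t,\qquad m=\frac1{\alpha\theta^2},\qquad \delta=\frac{m(1-\theta)}{\theta(1-m)} .
$$
Then $m<\theta$, $0<\delta<1$, and $\theta\{\delta+(1-\delta)m\}=m$. Call a positive, continuous, even, 1-periodic function $w$ *good* if $w(0)=\max w=1$ and

1. (7) holds on every interval;
2. $\int_0^1w\ge m$;
3. $\int_0^vw\ge\theta mv$ for all $v>0$.

The constant 1 is good. Given a good $w$, choose an integer $n\ge2/\{(1-m)\delta\}$ and define a new even 1-periodic function $\tilde w$. On $[0,\delta/2]$ it decreases linearly from 1 to $\theta$. On $[\delta/2,1-\delta/2]$ it is
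$$
\tilde w(u)=\theta\,w\Big(n\,\frac{u-\delta/2}{1-\delta}\Big).
$$
Call the integer translates of the latter interval *blocks*. Outside the blocks, $\theta\le\tilde w\le1$. We check that $\tilde w$ is good.

Property 2 follows from $\int_0^1\tilde w\ge\theta\delta+\theta(1-\delta)m=m$.

For property 3, let $v=\delta/2+x$ lie in the first block. Counting complete periods of $w$ gives
$$
\int_0^v\tilde w\ge\theta\,(\delta/2+mx-1/n)\ge\theta mv .
$$
The other $v\le1$ follow because $\tilde w\ge\theta m$ outside the blocks. Larger $v$ follow from periodicity and property 2.

Property 1 is inherited from $w$ when $J$ lies inside one block. Any other $J$ consists of pieces outside the blocks and pieces of blocks that contain an endpoint of their block. By property 3 and the symmetry of $w$, the average of $\tilde w$ on each piece is at least $\theta\cdot\theta m=1/\alpha$. Since $\tilde w\le1$, (7) holds.

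Now put $\Lambda(w)=\int_0^1w^{-1/(\alpha-1)}$. The construction gives
$$
\Lambda(\tilde w)\ge\delta+r\Lambda(w),\qquad r=(1-\delta)\theta^{-1/(\alpha-1)} .
$$
As $t\to0$, we have $\delta=t/(\alpha-1)+O(t^2)$, and hence $r=1+O(t^2)$. After $k=\lceil t^{-3/2}\rceil$ steps from the constant 1,
$$
\Lambda\ge\delta\sum_{j<k}r^j=\delta k\{1+o(1)\}\to\infty .
$$
So there are functions $w$ as above with $\Lambda(w)$ arbitrarily large.

Apply Lemma 3 with $I_0(u)=w(3u)^{1/(\alpha-1)}$. The range of $Y$ consists of three consecutive intervals, each of probability $1/3$ and length $\Lambda/3$. For $A$ the part of the support to the right of $T$, this gives $V_p(A)\ge\frac29(\Lambda/3)^p$. For $B$ the whole support, (3) gives $V_p(B)\to\Gamma(p+1)$. Choose first $\Lambda$ and then $T$ large. ∎

## 5 From uncertainty back to information

The reverse implication has a threshold of its own. The case $\alpha=1$ below is the argument of Ebrahimi and Kirmani (1996), applied at both endpoints.

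**Theorem 6.** *Partial monotonicity in the dilation order implies that of $h_\alpha$ for every $0<\alpha\le1$. It does not do so for any $1<\alpha\le\infty$, even among nonincreasing densities. Partial monotonicity of the variance alone implies that of no $h_\alpha$ with $\alpha>0$.*

*Proof.* The exponential law maximizes Shannon entropy on a half-line for a given mean. Hence $f_A(a)e^{h_1(A)}\le eL(J)\le e$, and likewise at $b$. This is the endpoint form of (2) for $\alpha=1$, and Lemma 2 covers $\alpha<1$.

Next let $1<\alpha<\infty$, $0<\gamma<1$, and $c=1/(2-\gamma)$. On $[0,1)$ put $I(u)=k(u)(1-u)^\gamma$, where $k$ decreases linearly from 1 to $c$ on $[0,\eta]$ and is constant afterwards. Since $I$ is nonincreasing, $R(J)\le1/2$. Also,
$$
L([u,v])=\int_0^1\frac{(1-z)\,I(u)}{I(u+z(v-u))}\,dz\le\frac1c\int_0^1(1-z)^{1-\gamma}dz=1 .
$$
So Lemma 1 applies. As $\eta\to0$,
$$
\frac{I(0)}{N_\alpha([0,1])}\to(2-\gamma)\{1+\gamma(\alpha-1)\}^{1/(\alpha-1)} .
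$$
At $\gamma=1$ this limit equals $\kappa_\alpha$, and its logarithmic derivative is $1/\alpha-1<0$. Thus (2) fails for $\gamma$ slightly below 1 and small $\eta$. By Theorem 4, the same example serves for $\alpha=\infty$.

Finally, let $X=U^2$ with $U$ uniform on $(0,1)$. Differentiation shows that the variance is partially monotonic exactly when the conditional mean is at least one standard deviation from each endpoint. For $J=[c-d,c+d]$ with $d<c$, the variance is
$$
4c^2d^2/3+4d^4/45\le64c^2d^2/45 .
$$
The two distances are $2cd\pm2d^2/3\ge4cd/3$, so the condition holds. However, $I(u)=1/(2u)$ is unbounded, while $N_\beta([\varepsilon,1/2])$ stays bounded as $\varepsilon\to0$ for each $\beta<1$. So (2) fails for all $\beta<1$. Lemma 2 and Theorem 4 exclude the remaining orders. ∎

## 6 Discussion

Partial monotonicity in the dilation order lies between that of $h_\infty$ and that of $h_1$. For unimodal densities it lies between that of $h_2$ and that of $h_1$. None of these orders can be improved. The order 2 has a direct meaning in the setting of Chen (2013), since $e^{-h_2(A)}$ is the density of $X_1-X_2$ at zero. For a unimodal law, monotonicity of this single value already orders the whole distribution of $X_1-X_2$ in the convex order.

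The standing assumptions are needed. Gaps can be inserted into a support without changing any entropy, so positivity cannot be dropped. Nor can continuity be dropped from Theorem 4. If $f$ has the same finite essential supremum on every subinterval of its support, then $h_\infty$ is trivially partially monotonic, and such densities are dense in $L^1$ among the densities on a bounded interval.

We have not determined the best constant in (5), or treated orders above 2 for integer-valued variables. It would also be interesting to know which orders, for unimodal densities, make $|X_1-X_2|$ stochastically increasing in the interval.

## References

1. Belzunce, F., Candel, J., and Ruiz, J.M. (1996). Dispersive orderings and characterizations of ageing classes. *Statistics & Probability Letters* **28**, 321–327.
2. Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* **57**, 4940–4954.
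3. Bojarski, B., Sbordone, C., and Wik, I. (1992). The Muckenhoupt class $A_1(\mathbb R)$. *Studia Mathematica* **101**, 155–163.
4. Chen, J. (2013). A partial order on uncertainty and information. *Journal of Theoretical Probability* **26**, 349–359. arXiv:1108.1505.
5. Ebrahimi, N. (1996). How to measure uncertainty in the residual life time distribution. *Sankhyā A* **58**, 48–56.
6. Ebrahimi, N. and Kirmani, S.N.U.A. (1996). Some results on ordering of survival functions through uncertainty. *Statistics & Probability Letters* **29**, 167–176.
7. Fradelizi, M., Gavalakis, L., and Rapaport, M. (2026). Entropic analogues of Grünbaum's inequality. arXiv:2607.23269.
8. Gupta, N. and Chaudhary, S.K. (2023). On partial monotonicity of some extropy measures. arXiv:2301.00659.
9. Passarelli di Napoli, A. (1996). Sharp inequalities for BLO in one dimension. *Atti del Seminario Matematico e Fisico dell'Università di Modena* **44**, 465–477.
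10. Shangari, D. and Chen, J. (2012). Partial monotonicity of entropy measures. *Statistics & Probability Letters* **82**, 1935–1940.
11. Stolyarov, D. and Zatitskiy, P. (2021). Sharp transference principle for BMO and $A_p$. *Journal of Functional Analysis* **281**, 109085.
12. Xia, W. (2019). Partial monotonicity of entropy revisited. *Statistics & Probability Letters* **145**.
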